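# Learning-Augmented Online Portfolio Selection: Exact Tradeoffs for Every Floor, With or Without Transaction Costs

Claude

*Autonomous unpublished manuscript*

## Abstract

We study learning-augmented online portfolio selection (OPS), in which wealth must stay above a floor on every price path while untrusted predictions are exploited. Prior work determines the optimal tradeoff for one floor, the geometric mean (GM), and only without transaction costs. We determine it for every floor that is a function of current prices, and we show that costs leave it unchanged once the prediction is a recommended portfolio. First, the optimal consistency ratio is the value of an explicit path problem outside the set of safe holdings. Without costs, a prediction of the best asset suffices to attain it. Second, every 1-Lipschitz guarantee in terms of prices and an adviser's wealth that is attainable without costs is attained by a rule that copies a fraction of each recommended trade. This rule sees neither prices nor fees. Under proportional costs the attainable guarantees are exactly the frictionless ones. Third, we find the largest fraction of an arbitrary adviser's wealth that each floor permits. For GM, one explicit rule is robust, maximal-optimal, and keeps the optimal fraction $1/m$ of every adviser's net wealth, under any convex costs.

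## 1 Introduction

In OPS an investor repeatedly divides wealth among $m$ assets whose prices may move arbitrarily. A learning-augmented investor also receives predictions. Robustness asks that wealth never fall below a prescribed floor, consistency asks for high wealth when the predictions are right, and smoothness concerns everything in between.

Zhang, Zhao and Zomaya [1] solved the frictionless problem for the GM floor. A greedy policy dominates every robust policy under perfect predictions, and it earns at least $1/m$ of the offline optimum. Under transaction costs they proved that next-period return forecasts admit no such maximal policy, and their cost-aware policy has no bound against the offline optimum. They left other floors open. This leaves the general question:

*What is the exact price of a wealth floor, and how much do transaction costs add to it?*

We give a formula for the price. If predictions take the form of recommended portfolios, costs add nothing.

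**Related work.** Universal portfolios [3] compete with constant-rebalanced portfolios, also under proportional commissions [4]. The GM floor with $1/m$-consistency first appears in [2], which matches weights to predicted ranks. The closest work is [1], from which we take the viewpoint of local safety certificates and the notion of maximal optimality. A recent controller [5] protects a benchmark by reserving collateral and splitting the account. Predictions that recommend actions were studied for metrical task systems in [6], and the brittleness of Pareto-optimal algorithms in [7].

Concave functions of prices generate portfolios in stochastic portfolio theory [8], and their duality with convex sets of holdings is standard for market makers [9]. Probability-free portfolio insurance [10; 11] protects a bond position or a running maximum. Claims on a traded account have been priced in diffusion models [12]. Our separating vectors are shadow prices in the sense of [13], which also underlie model-free superhedging with frictions [14]. Superhedging prices generally depend on the frictions. Ours do not, because the adviser pays the same costs and prices are unrestricted.

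Technically, separately concave envelopes go back to Burkholder [15] and Aumann and Hart [16]. Our passage from prices to holdings is a minimax Legendre transform, similar in spirit to [17; 18]. The logarithm of our step factor is a timelike Funk distance [19]. The proofs use only convex separation and Sion's minimax theorem [20].

**Contribution.** We prove four results.

1. *Consistency for every floor.* The optimal fraction of the offline optimum equals the value of a staircase problem. A stack policy attains it from the index of the best asset alone (Theorem 3.2).
2. *Cost invariance.* Frictionless guarantees transfer to all convex frictions through a price-blind copying rule. Under proportional costs the converse also holds (Theorem 4.1), and the optimal consistency ratio does not depend on the rates (Proposition 4.2).
3. *Smoothness for every floor.* The fraction that can be retained from an arbitrary adviser obeys the same formula, with staircases replaced by a separately concave envelope (Theorem 4.4). The two values can differ.
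4. *GM under costs.* An explicit rule recovers maximal optimality and the full frictionless lower bound of [1, Theorem 3.4], against every adviser (Theorem 4.5).

## 2 Preliminary

**Why recommended portfolios?** Without costs, the next return determines the best action. With costs it does not, since a trade may take many periods to repay its fee. In that setting we therefore let the prediction be the portfolio of an *adviser*, such as a cost-aware planner driven by forecasts. The adviser is not trusted and may lose everything. This is consistent with the impossibility theorem of [1], which concerns next-period return forecasts.

**Portfolio basics.** There are $m\ge2$ assets with prices $p(0)=\mathbf 1$ and $p(i)\in\mathbb R^m_{>0}$. We record portfolios in shares. The holdings $h(i)\in\mathbb R^m_+$ are chosen before $p(i)$ is revealed, and wealth is $S_i=h(i)\cdot p(i)$. Policies are deterministic. As in [1], the first purchase is free, so $h(1)\cdot\mathbf 1\le1$.

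For $i\ge2$, the trade $h(i)-h(i-1)$ must lie in a set $T_i$. Proportional costs with rates $\kappa_s\in[0,1)$ and $\kappa_b\ge0$ correspond to

$$T_i=\Big\{d:\ \sum_j p_j(i-1)\big[(1+\kappa_b)d_j^+-(1-\kappa_s)d_j^-\big]\le0\Big\}.\tag{1}$$

This is the exact self-financing model, with free disposal; [1] analyses its first-order approximation. Zero rates give the frictionless market.

More generally, a *friction* is any sequence of nonempty sets $T_i$ such that $d\in T_i$ implies $\theta d\in T_i$ for all $\theta\in[0,1]$. This covers convex costs, temporary price impact, volume limits and trading halts, all varying arbitrarily in time.

An *adviser* is any sequence $a(i)\in\mathbb R^m_+$ obeying the same constraints. Its wealth is $A_i=a(i)\cdot p(i)$, and $\mathrm{OPT}_n$ is the supremum of $A_n$ over advisers. When the prediction is an adviser, $a(i)$ is revealed before $h(i)$ is chosen.

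**Definition 2.1 (Robustness).** A *floor* is a function $G:\mathbb R^m_{>0}\to\mathbb R_+$. A policy is $G$-robust if $S_i\ge G(p(i))$ for all periods, prices and predictions.

Since $h(i)$ precedes $p(i)$, robustness says exactly that all holdings lie in the *safe set*

$$K=\{h\in\mathbb R^m:\ h\cdot p\ge G(p)\ \ \forall p\in\mathbb R^m_{>0}\}.$$

This set is closed, convex, upward closed and contained in $\mathbb R^m_+$. Replacing $G$ by $p\mapsto\inf_{h\in K}h\cdot p$ does not change $K$, so we assume that $G$ is concave and 1-homogeneous.

Each floor comes with starting holdings $w\in K$ with $w\cdot\mathbf 1=1$. If $G(\mathbf 1)=1$ and $G$ is differentiable at $\mathbf 1$, robustness forces $w=\nabla G(\mathbf 1)$. Otherwise $w$ is part of the data. For $\mathrm{GM}(p)=\prod_jp_j^{1/m}$ we have $K=\{h\ge0:\prod_j mh_j\ge1\}$ and $w=\mathbf 1/m$, which is the certificate of [1] written in shares.

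**Definition 2.2 (Consistency).** For a price path, the *envelope* $E_n$ is the supremum of $S_n$ over feasible sequences of holdings that start at $w$ and stay in $K$. The *optimal consistency ratio* is the infimum of $E_n/\mathrm{OPT}_n$ over horizons and paths. Its frictionless value is $c(G)$.

No robust policy starting at $w$ exceeds $E_n$, whatever it is told about the future.

**Definition 2.3 (Maximal optimality).** An adviser is *perfect* if it starts at $w$, stays in $K$ and attains $E_n$. A robust policy is maximal-optimal if $S_n=E_n$ whenever the adviser is perfect.

**Definition 2.4 (Retention).** The *retention ratio* is the supremum of all $\gamma$ for which some policy starting at $w$ guarantees $S_i\ge\max\{G(p(i)),\gamma A_i\}$ for all periods, prices and advisers. Its frictionless value is $\rho(G)$.

Retention is a strong form of smoothness. Apart from the one-time factor $\gamma$, prediction errors cost the investor no more than they cost the adviser.

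## 3 Optimal robustness-consistency tradeoff

This section is frictionless. Think of the investor as holding a *reserve* $g$ together with a bet on the predicted asset. The reserve need not be safe by itself, provided the bet repairs it. Let $\Omega=\mathbb R^m\setminus K$, which is open and downward closed. The number of shares of asset $k$ needed for the repair is

$$\tau_k(g)=\inf\{t\ge0:g+te_k\in K\}=\Big(\sup_{p}\frac{G(p)-g\cdot p}{p_k}\Big)^+\in[0,\infty].\tag{2}$$

It is lower semicontinuous, nonincreasing in $g$, and positive exactly on $\Omega$.

A *staircase* from $g\in\Omega$ is a sequence $g_0=g$, $g_t=g_{t-1}-u_te_{k_t}$ for $t=1,\dots,T$, with $T\ge0$, $u_t>0$ and $g_T\notin\mathbb R^m_+$. It sells off the reserve one asset at a time. Define

$$\pi(g)=\sup_{\text{staircases from }g}\ \prod_{t=1}^T\Big(1+\frac{u_t}{\tau_{k_t}(g_{t-1})}\Big)^{-1},\tag{3}$$

and set $\pi=0$ on $K$. We call the product the *weight* of the staircase. Thus $-\log\pi$ is a shortest-path distance to the outside of the orthant.

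**Lemma 3.1 (A.1).**

1. $\pi=1$ outside $\mathbb R^m_+$, and $0<\pi\le1$ on $\Omega$.
2. $\pi(y-ue_k)\le\pi(y)\,(1+u/\tau_k(y))$ for $y\in\Omega$ and $u>0$.
3. If $y\le x$ coordinatewise, then $\pi(y)\ge\pi(x)$.

For a function $\varphi:\mathbb R^m\to[0,1]$, put

$$\Lambda(\varphi)=\min_k\ \inf_{u>0}\ \frac{u}{\varphi(w-ue_k)},\qquad\text{with } u/0=\infty.\tag{4}$$

Algorithm 1 stores its past reserves as a decreasing axis-parallel path $\Gamma$ that ends in a ray. When the predicted asset changes, it moves to the last reserve on $\Gamma$ that it can afford to repair with the new asset. It never computes $\pi$.

> **Algorithm 1** $\mathrm{STACK}_G$
>
> Receive the predicted best asset $k$. Set $h(1)\leftarrow w$ and $\Gamma\leftarrow\{w-ue_k:u\ge0\}$.
>
> For $i=2,3,\dots$:
> 1. Set $p\leftarrow p(i-1)$ and $S\leftarrow S_{i-1}$. Receive the predicted best asset $k$.
> 2. Let $Y=\{y\in\Gamma:\ y\cdot p+\tau_k(y)p_k\le S\}$.
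> 3. If the final ray of $\Gamma$ is parallel to $e_k$, or $Y=\emptyset$, keep the holdings.
> 4. Otherwise let $x$ be the last point of $Y$ along $\Gamma$. Replace the part of $\Gamma$ after $x$ by $\{x-ue_k:u\ge0\}$, and set $h(i)\leftarrow x+\frac{S-x\cdot p}{p_k}e_k$.

**Theorem 3.2 (A.2, A.3).** *For every floor and every $m\ge2$,*

$$c(G)=\Lambda(\pi).$$

*More precisely:*

1. ***Robustness.*** *$\mathrm{STACK}_G$ is $G$-robust.*
2. ***Consistency.*** *If each prediction names an asset with the largest next return, then $S_n\ge\Lambda(\pi)\,\mathrm{OPT}_n$ for all $n$.*
3. ***Optimality.*** *For every $\gamma>\Lambda(\pi)$, some price path has $E_n<\gamma\,\mathrm{OPT}_n$.*

So for the worst-case ratio, $\log_2m$ bits of prediction per period are worth as much as the entire future. This holds for every floor.

## 4 Portfolio with transaction costs

Both $\mathrm{STACK}_G$ and the policies of [1; 2] trade assets that the offline optimum does not trade. Under costs these side trades can be ruinous. We show that they are never needed for guarantees relative to an adviser.

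A *guarantee* is a function $F:\mathbb R^m_{>0}\times\mathbb R_+\to\mathbb R_+$ with $F(p,A+t)\le F(p,A)+t$ for $t\ge0$. An example is $\max\{G(p),\gamma A\}$ with $\gamma\le1$. A policy *attains* $F$ if $S_i\ge F(p(i),A_i)$ for all $i\ge1$, all prices and all advisers.

A *copying rule* chooses $h(1)$ from $a(1)$ and then sets

$$h(i)=h(i-1)+\theta_i\,\big(a(i)-a(i-1)\big),\qquad\theta_i\in[0,1],$$

where $\theta_i$ depends only on $h(i-1)$, $a(i-1)$ and $a(i)$.

**Theorem 4.1 (Cost invariance, A.4).** *For every guarantee $F$, the following are equivalent.*

- *(a) $F$ is attainable in the frictionless market.*
- *(b) A single copying rule attains $F$ under every friction.*
- *(c) $F$ is attainable under proportional costs for some rates $\kappa_s,\kappa_b$.*

*Each implication preserves the policy's first holdings.*

The proof considers the convex set of holdings from which $F$ can still be met while the adviser holds $a$. Its cheapest point at prices $q$ has a cost that depends on $a$ only through $a\cdot q$. Hence no price vector separates the set for the adviser's next position from the segment of copied trades, and the two must meet.

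A similar argument applies to the envelope.

**Proposition 4.2 (A.5).** *Under every friction, $E_n\ge c(G)\,\mathrm{OPT}_n$ on every path. Under proportional costs with any rates, the optimal consistency ratio is exactly $c(G)$.*

A policy that follows the adviser while it is safe, and otherwise stops trading, attains this ratio under perfect advice. It promises nothing relative to an adviser that leaves $K$ even once. We therefore turn to retention.

Let $\hat\pi$ be the least nonnegative function on $\Omega$ that is at least $1$ outside $\mathbb R^m_+$ and concave on every axis-parallel segment in $\Omega$. Set $\hat\pi=0$ on $K$. The least function exists because the constant $1$ qualifies and the conditions survive pointwise infima.

Concavity and nonnegativity give Lemma 3.1(2) for $\hat\pi$, so $\pi\le\hat\pi\le1$. The next lemma turns such functions into local certificates.

**Lemma 4.3 (A.6).** *Let $\gamma\in(0,1]$. Let $\varphi:\mathbb R^m\to[0,1]$ vanish exactly on $K$ and equal $1$ outside $\mathbb R^m_+$. For $a\in\mathbb R^m_+$ define*

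$$\mathcal C(a)=\{h:\ \gamma\,\varphi(h-ta)\le t\ \ \forall t\ge0\}.$$

*Every $h\in\mathcal C(a)$ satisfies $h\in K$ and $h\ge\gamma a$. Suppose also that $a'\in\mathbb R^m_+$ and that $\varphi$ is concave on segments in $\Omega$ parallel to $a$ or $a'$. Then each $h\in\mathcal C(a)$ has some $\theta\in[0,\gamma]$ with $h+\theta(a'-a)\in\mathcal C(a')$.*

**Theorem 4.4 (A.7).** *For every floor and every $m\ge2$,*

$$\rho(G)=\Lambda(\hat\pi)\le c(G).$$

*One copying rule attains $\max\{G,\rho(G)A\}$ under every friction. Under proportional costs with any rates, no policy starting at $w$ retains more.*

If the first holdings may depend on $a(1)$, the same proof shows that $\max\{G,\gamma A\}$ is attainable exactly when, for each $k$, some $w\in K$ with $w\cdot\mathbf 1\le1$ satisfies $\gamma\hat\pi(w-ue_k)\le u$ for all $u>0$. Applying this to the floors $rG$ gives the whole curve of retention against the robustness level $r$.

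For GM the certificate is explicit:

$$\mathcal C_{\mathrm{GM}}(a)=\Big\{h:\ \prod_{j=1}^m(mh_j-ta_j)^+\ge1-t\ \ \forall t\in[0,1]\Big\}.\tag{5}$$

The case $t=0$ is the certificate of [1], and the limit $t\to1$ gives $h\ge a/m$. The product is convex in $t$, so testing membership is a one-dimensional convex problem.

> **Algorithm 2** $\mathrm{COPY}_{\mathrm{GM}}$
>
> Set $h(1)\leftarrow\mathbf 1/m$.
>
> For $i=2,3,\dots$:
> 1. Receive $a(i)$ and set $d\leftarrow a(i)-a(i-1)$.
> 2. Let $\theta$ be the largest number in $[0,1]$ with $h(i-1)+\theta d\in\mathcal C_{\mathrm{GM}}(a(i))$.
> 3. Set $h(i)\leftarrow h(i-1)+\theta d$.

**Theorem 4.5 (A.8).** *Write $M_n=\mathrm{GM}(p(n))$. Under every friction and for every adviser, $\mathrm{COPY}_{\mathrm{GM}}$ is well defined and satisfies the following.*

1. ***Robustness.*** *$S_n\ge M_n$.*
2. ***Smoothness.*** *$S_n\ge A_n/m$. If $A_n\ge M_n$, then*
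$$S_n\ge\frac1m\Big[A_n+(m-1)\Big(\frac{M_n^m}{A_n}\Big)^{\frac1{m-1}}\Big].$$
3. ***Maximal optimality.*** *If the adviser stays in $K$, then $h(i)=a(i)$ for all $i$.*

*The constant $1/m$ is optimal under proportional costs with any rates.*

With $A_n=\mathrm{OPT}_n$, part 2 is the frictionless lower bound of [1, Theorem 3.4]. It now holds against the cost-aware optimum, for a rule that does not know the costs.

## 5 Worked examples

The following values are derived by hand. We report no market experiments.

**Slow trends under costs.** Let $m=2$ and $\kappa_s=\kappa_b=1\%$, so a switch keeps the fraction $\lambda=0.99/1.01$. Asset 1 is constant. Asset 2 is multiplied by $1.02$ for ten periods and then divided by $1.02$ for ten periods. This cycle repeats 100 times.

Since $1.02\lambda<1$, a rule that maximizes next-period net wealth never trades, even with exact forecasts, and it ends with wealth $1$. An adviser that switches at the turning points gains a factor of at least $\lambda^2\,1.02^{10}>1.171$ per cycle. Given this adviser, $\mathrm{COPY}_{\mathrm{GM}}$ ends above $3.5\times10^6$.

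**Retention can be smaller than consistency.** Let $m=3$, $w=\mathbf 1/3$ and $G(p)=3\min\{p_1/8,p_2,p_3\}$. Then $K=\{h\ge0:\delta(h)\le0\}$, where $\delta(g)=3-8g_1-g_2-g_3$. A step that starts inside the orthant contributes the factor $\delta(g_{t-1})/\delta(g_t)$. The product telescopes, so on $\Omega\cap\mathbb R^3_+$,

$$\pi(g)=\frac{\delta(g)}{\delta(g)+\min\{8g_1,g_2,g_3\}}.$$

In (4), the indices $k=2,3$ give $1/3$. For $k=1$ and $1/24<u\le1/3$ the ratio is $\min\{8u^2,\,7u/3\}/(8u-1/3)$, which is least at $u=1/12$. Hence $c(G)=1/6$.

Now put $g(y)=(1/4,y,1/3)$. We have $\pi(g(0))=1$ and $\pi(g(1/2))=1/3$, so concavity gives $\hat\pi(g(1/3))\ge5/9$. Since $g(1/3)=w-e_1/12$,

$$\rho(G)\le\frac3{20}<\frac16=c(G).$$

For this floor, unlike GM, no policy extends the optimal consistency ratio to imperfect advice.

## 6 Conclusion

We determined the optimal consistency and retention ratios for every floor that depends on current prices. Neither ratio changes under proportional costs when predictions are recommended portfolios, and other convex frictions cannot lower them.

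Some limits remain. The formulas are variational, and we claim no efficient way to evaluate them or to compute the copying rule for a general floor. Fixed fees, permanent price impact and path-dependent floors lie outside the model. We also do not know whether $\rho(G)<c(G)$ can occur when robustness forces the starting holdings.

## References

[1] Z. Zhang, T. Zhao, and A. Y. Zomaya. Learning-augmented online portfolio selection: Optimal robustness-consistency tradeoffs. *NeurIPS*, 2026.

[2] Z. Zhang, T. Zhao, and A. Y. Zomaya. Online portfolio selection with ML predictions. *NeurIPS*, 2025.

[3] T. M. Cover. Universal portfolios. *Mathematical Finance*, 1(1), 1991.

[4] A. Blum and A. Kalai. Universal portfolios with and without transaction costs. *Machine Learning*, 35, 1999.

[5] A. MohammadpourAzari, M. Zarei, and M. Fazli. Safe portfolio learning from untrusted predictions: Signed trust, abstention, and cross-universe polarity failure. arXiv:2611.04826, 2026.

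[6] A. Antoniadis, C. Coester, M. Eliáš, A. Polak, and B. Simon. Online metric algorithms with untrusted predictions. *ICML*, 2020.

[7] A. Elenter, S. Angelopoulos, C. Dürr, and Y. Lefki. Overcoming brittleness in Pareto-optimal learning-augmented algorithms. *NeurIPS*, 2024.

[8] E. R. Fernholz. *Stochastic Portfolio Theory*. Springer, 2002.

[9] G. Angeris, A. Evans, and T. Chitra. Replicating market makers. *Digital Finance*, 5, 2023.

[10] A. Schied. Model-free CPPI. arXiv:1305.5915, 2013.

[11] A. P. Dawid et al. Probability-free pricing of adjusted American lookbacks. arXiv:1108.4113, 2011.

[12] S. E. Shreve and J. Večeř. Options on a traded account: Vacation calls, vacation puts and passport options. *Finance and Stochastics*, 4, 2000.

[13] E. Jouini and H. Kallal. Martingales and arbitrage in securities markets with transaction costs. *Journal of Economic Theory*, 66, 1995.

[14] M. Burzoni. Arbitrage and hedging in model-independent markets with frictions. arXiv:1512.01488, 2015.

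[15] D. L. Burkholder. Boundary value problems and sharp inequalities for martingale transforms. *Annals of Probability*, 12, 1984.

[16] R. J. Aumann and S. Hart. Bi-convexity and bi-martingales. *Israel Journal of Mathematics*, 54, 1986.

[17] P. Ivanisvili, F. Nazarov, and A. Volberg. Square functions and the Hamming cube: Duality. *Discrete Analysis*, 2018:1.

[18] A. Khovanskii and D. Novikov. L-convex-concave sets in real projective space and L-duality. arXiv:math/0203203, 2002.

[19] A. Papadopoulos and S. Yamada. Timelike Hilbert and Funk geometries. *Differential Geometry and its Applications*, 67, 2019.

[20] M. Sion. On general minimax theorems. *Pacific Journal of Mathematics*, 8, 1958.

## A Technical Appendix

Throughout, $p,q,z,\nu$ range over $\mathbb R^m_{>0}$, and $a,a'$ over $\mathbb R^m_+$.

### A.1 Proof of Lemma 3.1

All factors in (3) lie in $(0,1]$. The empty staircase is available outside the orthant, and one long step is available everywhere. This gives (1).

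For (2), prepend the step from $y$ to $y-ue_k$ to a staircase from $y-ue_k$.

For (3) we may assume $x\in\Omega$. Translate a staircase from $x$ by $y-x\le0$. It stays in $\Omega$ and still ends outside the orthant. No $\tau_k$ decreases, so the weight does not decrease. □

### A.2 Proof of Theorem 3.2, parts 1 and 2

In step 4 of the algorithm, $Y$ is closed by lower semicontinuity. It is also bounded: far along the final ray a coordinate other than $k$ is negative, and there $\tau_k=\infty$. So the last point $x$ exists. The new holdings cost exactly $S$, and they lie in $K$ because $(S-x\cdot p)/p_k\ge\tau_k(x)$. This proves robustness.

Now assume correct predictions and write $c=\Lambda(\pi)$. Let $p$, $S$ and $O$ be the current prices, wealth and offline optimum. We maintain

$$y\cdot p+c\,\pi(y)\,O\le S\qquad\forall y\in\Gamma.\tag{6}$$

Initially $p=\mathbf 1$ and $S=O=1$. Then (6) reads $c\,\pi(w-ue_k)\le u$, which holds by (4).

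*Price moves.* Let $h$ be the holdings, and let the final ray be parallel to $e_k$, where $k$ is the predicted asset. By construction, $y_j\ge h_j$ for all $y\in\Gamma$ and $j\ne k$. Let the prices move to $p'$, and put $r=p'_k/p_k$. Since $k$ has the largest return, $O'=rO$ and $p'\le rp$, with equality in coordinate $k$. Hence

$$(h-y)\cdot p'\ \ge\ r\,(h-y)\cdot p\ \ge\ c\,\pi(y)\,O',$$

so (6) persists.

*Trades.* Suppose the prediction changes to $k$. By (6) we have $w\in Y$, so step 4 is executed. Only the new ray needs checking. Every point $y$ after $x$ on the old path lies outside $Y$, and therefore

$$\tau_k(y)\,p_k>S-y\cdot p\ge c\,\pi(y)\,O.$$

In particular $y\in\Omega$. As $y\le x$, parts (3) and (2) of Lemma 3.1 give, for $u>0$,

$$c\,\pi(x-ue_k)\,O\ \le\ c\,\pi(y-ue_k)\,O\ \le\ c\,\pi(y)\,O\Big(1+\frac u{\tau_k(y)}\Big)\ \le\ S-y\cdot p+up_k.$$

Letting $y\to x$ yields (6) at $x-ue_k$.

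*Conclusion.* Let $y^*$ be the last point of $\Gamma$ in $\mathbb R^m_+$. Later points have $\pi=1$. Letting them tend to $y^*$ in (6) gives $S\ge y^*\cdot p+cO\ge cO$. □

### A.3 Proof of Theorem 3.2, part 3

Suppose $\gamma>0$ satisfies $E_n\ge\gamma\,\mathrm{OPT}_n$ on all frictionless paths. Then $\gamma\le1$. We show that $\gamma\le\Lambda(\pi)$.

For $O\ge0$, call a budget $S$ *sufficient* at $(p,O)$ if the following holds. For every continuation $q(0)=p,q(1),\dots,q(n)$ with $n\ge1$, some frictionless sequence of holdings in $K$, bought at $p$ for at most $S$, ends with wealth at least

$$\gamma\,O\prod_{i=1}^n\max_j\frac{q_j(i)}{q_j(i-1)}.$$

Let $V(p,O)$ be the infimum of sufficient budgets. It is jointly 1-homogeneous and has four further properties.

- **(V1)** $V(p,O)\ge\max\{G(p),\gamma O\}$. Use the constant continuation.
- **(V2)** $V(p,O')\le V(p,O)+(O'-O)^+$. Invest the extra budget in the offline optimum, and recall that $K$ is upward closed.
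- **(V3)** $V(p+\nu,\,a\cdot(p+\nu))\ge V(p,\,a\cdot p)+G(\nu)$. Let $S$ be sufficient on the left, and consider continuations whose first move is to $p$. The first holdings $h\in K$ satisfy $h\cdot p\le S-h\cdot\nu\le S-G(\nu)$. Also $a\cdot(p+\nu)$ times the largest return of this move is at least $a\cdot p$. So $S-G(\nu)$ is sufficient at $(p,a\cdot p)$.
- **(V4)** $V(p,\,a\cdot p)\le w\cdot p$ if $a\cdot\mathbf 1\le1$. Apply the hypothesis on $\gamma$ to paths with $p(1)=p$.

A *witness* for $(g,\delta)$ is a polygonal curve in $\mathbb R^m_{>0}$ that emanates from the origin, ends in a ray $\{t\nu:t\ge t_0\}$, and satisfies

$$V(z,1)\ge g\cdot z+\delta\quad\text{at each of its points }z.$$

Along a witness, every coordinate takes every positive value.

**Claim.** If a staircase from $g$ has weight $\omega$ and $0<\delta<\gamma\omega$, then $(g,\delta)$ has a witness.

We use induction on the number of steps. With no steps, $g$ has a negative coordinate, so some $\nu$ has $g\cdot\nu\le0$. The ray through $\nu$ is a witness by (V1).

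Otherwise let the first step lead to $g'=g-ue_k$. The remaining staircase has weight $\omega'=\omega(1+u/\tau_k(g))$. Choose $0<\tau<\tau_k(g)$ such that $\delta':=\delta(1+u/\tau)<\gamma\omega'$. By (2), choose $\nu$ with $\nu_k=1$ and $G(\nu)\ge g\cdot\nu+\tau$. Put $\zeta=\delta/\tau$. We join three pieces.

(i) Follow a witness for $(g',\delta')$ up to its first point $z^*$ with $z^*_k=\zeta$. On this piece,
$$V(z,1)\ge g\cdot z-uz_k+\delta'\ge g\cdot z+\delta.$$

(ii) Follow the segment from $z^*$ to $\zeta\nu$. Let $z=\lambda z^*+(1-\lambda)\zeta\nu$ with $0<\lambda<1$. Then (V3) with $a=e_k/\zeta$, together with homogeneity, gives
$$V(z,1)\ge\lambda V(z^*,1)+(1-\lambda)\zeta G(\nu)\ge g\cdot z+\lambda\delta+(1-\lambda)\zeta\tau=g\cdot z+\delta.$$

(iii) Follow the ray $z=t\nu$ for $t\ge\zeta$. By (V1),
$$V(z,1)\ge tG(\nu)\ge g\cdot z+t\tau\ge g\cdot z+\delta.$$

This proves the claim.

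Finally, let $g=w-ue_k\in\Omega$ and $0<\delta<\gamma\pi(g)$. A witness for $(g,\delta)$ contains a point $z$ with $z_k=1$. By (V4) with $a=e_k$,

$$w\cdot z\ge V(z,1)\ge w\cdot z-u+\delta.$$

Thus $\gamma\,\pi(w-ue_k)\le u$ for all $k$ and $u$, which means $\gamma\le\Lambda(\pi)$. □

### A.4 Proof of Theorem 4.1

**(a) ⇒ (b).** Let $U(p,A)$ be the infimum of budgets with which a frictionless policy, started at prices $p$, attains $F$ against all advisers with budget at most $A$. Keeping the prices constant shows that $U\ge F$. Moreover,

$$U(p,A')\le U(p,A)+(A'-A)^+.\tag{7}$$

For $A'\le A$ this is immediate. For $A'>A$, run a successful policy against the adviser scaled by $A/A'$, and also hold the remaining fraction $1-A/A'$ of the adviser's portfolio. The inequality $F(p,A+t)\le F(p,A)+t$ shows that the sum attains $F$.

Define the closed, convex, upward closed sets

$$\mathcal H(a)=\{h\in\mathbb R^m_+:\ h\cdot q\ge U(q,\,a\cdot q)\ \ \forall q\}.$$

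If a successful policy first holds $h$ while the adviser holds $a$, then $h\in\mathcal H(a)$. Indeed, after any next price $q$ its continuation succeeds with budget $h\cdot q$ against advisers with budget $a\cdot q$.

This has two consequences. First, the policy in (a) supplies $h(1)\in\mathcal H(a(1))$, and so $U$ is finite by (7). Second, applying it to nearly optimal policies started at $q$ gives

$$\inf_{h\in\mathcal H(a)}h\cdot q=U(q,\,a\cdot q)\qquad\forall a,\ q.\tag{8}$$

We claim that

$$h\in\mathcal H(a)\ \Longrightarrow\ \forall a'\ \ \exists\theta\in[0,1]:\ h+\theta(a'-a)\in\mathcal H(a').\tag{9}$$

Put $d=a'-a$ and $C=\mathcal H(a')-[0,1]d$. This set is nonempty, closed, convex and upward closed. If $h\notin C$, some vector $q\ge0$ satisfies $h\cdot q<\inf_{x\in C}x\cdot q$. Since $C$ is bounded below coordinatewise, adding a small multiple of $\mathbf 1$ makes $q$ strictly positive and preserves the strict inequality. But (8) and (7) give

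$$\inf_{x\in C}x\cdot q=U(q,\,a'\cdot q)-(d\cdot q)^+\le U(q,\,a\cdot q)\le h\cdot q,$$

a contradiction. This proves (9).

Take the largest $\theta$ in (9) at each period. The resulting copying rule keeps $h(i)\in\mathcal H(a(i))$, so $S_i\ge U(p(i),A_i)\ge F(p(i),A_i)$. Its trade is feasible under any friction because the adviser's trade is.

**(b) ⇒ (c).** The sets (1) form a friction.

**(c) ⇒ (a).** Consider frictionless prices $q(i)$ and an adviser $a(i)$. On receiving $a(i)$ with $i\ge2$, put $d=a(i)-a(i-1)$ and report to the cost-market policy the prices

$$p_j(i-1)=\begin{cases}q_j(i-1)/(1+\kappa_b)&\text{if }d_j\ge0,\\ q_j(i-1)/(1-\kappa_s)&\text{if }d_j<0.\end{cases}\tag{10}$$

For the trade $d$, the sum in (1) equals $d\cdot q(i-1)\le0$. So the adviser is feasible in the simulated market.

Since $(1-\kappa_s)p\le q\le(1+\kappa_b)p$, every trade that is feasible in the simulated market is feasible in the frictionless one. We may therefore hold what the simulated policy holds. Its holdings $h(i)$ meet the guarantee for every next price, and in particular for $q(i)$. □

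### A.5 Proof of Proposition 4.2

For the lower bound, assume $c(G)>0$ and take $V$ from A.3 with $\gamma=c(G)$. Fix an adviser with trades $d_i=a(i)-a(i-1)$. Define the compact convex sets

$$R_1=\{w\},\qquad B_i=R_{i-1}+[0,1]d_i,\qquad R_i=B_i\cap K.$$

Each point of $R_n$ ends a feasible sequence of holdings in $K$. We prove by induction that $R_i$ is nonempty and

$$\max_{h\in R_i}h\cdot q\ge V(q,\,a(i)\cdot q)\qquad\forall q.\tag{11}$$

For $i=1$ this is (V4). Given (11) for $i-1$, property (V2) yields $\max_{h\in B_i}h\cdot q\ge V(q,a(i)\cdot q)$ for all $q$.

By homogeneity, $\inf_\nu[h\cdot\nu-G(\nu)]$ equals $0$ for $h\in K$ and $-\infty$ otherwise. Sion's theorem [20] allows the maximum over a compact convex set and the infimum over a convex set to be exchanged for a continuous concave-convex function. Hence

$$\max_{h\in R_i}h\cdot q=\inf_\nu\Big[\max_{h\in B_i}h\cdot(q+\nu)-G(\nu)\Big]\ge\inf_\nu\big[V(q+\nu,\,a(i)\cdot(q+\nu))-G(\nu)\big].$$

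By (V3), the right side is at least $V(q,a(i)\cdot q)\ge0$. This proves (11) and nonemptiness. Taking $q=p(n)$ and using (V1) gives $E_n\ge c(G)A_n$ for every adviser.

For the upper bound, fix a frictionless path $q$ and an optimal adviser for it. Define $p(1),\dots,p(n-1)$ by (10), and set $p(n)=q(n)$. This adviser is feasible under costs, so the offline optimum does not decrease. Every sequence that is feasible under costs on $p$ is feasible without costs on $q$, so the envelope does not increase. Taking the infimum over $q$ completes the proof. □

### A.6 Proof of Lemma 4.3

Let $h\in\mathcal C(a)$. Taking $t=0$ gives $h\in K$. For $t<\gamma$ we have $\varphi(h-ta)<1$, so $h-ta\ge0$. Hence $h\ge\gamma a$.

For $\theta\in[0,\gamma]$ and $y\le\theta$, put

$$\Xi(\theta,y)=\gamma\,\varphi(h-\theta a+ya')-(\theta-y).$$

We need a $\theta$ with $\Xi(\theta,y)\le0$ for all $y\le\theta$. We know that $\Xi(\theta,0)\le0$. Whenever $\Xi(\theta,y)>0$, the point $h-\theta a+ya'$ lies in $\Omega$.

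Call $\theta$ *high* if $\Xi(\theta,y)>0$ for some $y\in(0,\theta]$, and *low* if this happens for some $y<0$.

No $\theta$ is both. Otherwise the segment between the two points lies in $\Omega$, which is downward closed, and concavity along $a'$ gives $\Xi(\theta,0)>0$.

Both sets are relatively open in $[0,\gamma]$. Indeed, $\Omega$ is open, so $\varphi$ is continuous there along $a$ and along $a'$. For a high $\theta$, continuity along $a'$ lets us take $y<\theta$. In either case, continuity along $a$ shows that the same $y$ works for nearby $\theta$.

The value $0$ is not high. The value $\gamma$ is not low, since $\varphi\le1$. If the two sets covered $[0,\gamma]$, both would be nonempty and would disconnect it. So some $\theta$ is neither high nor low, as required. □

### A.7 Proof of Theorem 4.4

The inequality $\Lambda(\hat\pi)\le c(G)$ follows from $\hat\pi\ge\pi$. By Theorem 4.1, it suffices to prove the rest in the frictionless market.

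**Attainability.** Let $\gamma=\Lambda(\hat\pi)\le1$. If $\gamma=0$, hold $w$. Otherwise apply Lemma 4.3 with $\varphi=\hat\pi$. By (4), $w\in\mathcal C(e_k)$ for every $k$. Against an adviser that is always fully invested in a single asset, the lemma keeps $h(i)\in\mathcal C(a(i))$ by trades of zero net value. This attains $\max\{G,\gamma A\}$.

For a general adviser, let $b(i)$ be its vector of wealth fractions at the start of period $i$, chosen arbitrarily if $a(i)=0$. Draw independent indices $k_i\sim b(i)$. The single-asset adviser that follows these indices has expected wealth at least $A_n$.

Hold the expectation of the holdings just constructed for this random adviser. The expectation is computable online, starts at $w$, and is self-financing. Both wealth bounds pass to it by linearity.

**Optimality.** Suppose a policy starting at $w$ attains $F=\max\{G,\gamma A\}$ with $\gamma>0$. Constant prices show that $\gamma\le1$. Take the sets $\mathcal H(a)$ from A.4. They have four properties:

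- $\mathcal H(a)\subseteq K\cap\{h:h\ge\gamma a\}$, because $U\ge F$;
- $\mathcal H(a)\subseteq\mathcal H(0)$, by (7);
- the graph of $\mathcal H$ is closed, because $U(q,\cdot)$ is continuous by (7);
- $w\in\mathcal H(e_k)$ for every $k$.

For $g\in\Omega$, define

$$D(g)=\min\Big\{\gamma,\ \inf\{t\ge0:\ g+ta\in\mathcal H(a)\text{ for some }a\}\Big\}.$$

If $g$ has a negative coordinate, then $g+ta\ge\gamma a$ forces $t>\gamma$. So $D=\gamma$ outside the orthant.

We show that $D$ is concave along $e_k$ in $\Omega$. Suppose $g\in\Omega$, $t<\gamma$ and $h=g+ta\in\mathcal H(a)$. For $s\ge0$, let

$$\Theta_s=\{\theta\in[0,1]:\ h+\theta(se_k-a)\in\mathcal H(se_k)\}.$$

By (9), this is a nonempty compact interval. The sets $\{s:\min\Theta_s\le t\}$ and $\{s:\max\Theta_s\ge t\}$ are closed and cover $[0,\infty)$. The first contains $0$, since $0\in\Theta_0$. The second contains all large $s$, since $\theta\in\Theta_s$ implies $h_k+\theta s\ge\gamma s$.

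The two sets therefore intersect, and $t\in\Theta_s$ for some $s$. This says that

$$g+tse_k\in\mathcal H(se_k)\subseteq K.$$

As $g\notin K$, we have $s>0$. Every point $g+xe_k\in\Omega$ has $x<ts$, and so

$$D(g+xe_k)\le t-x/s.$$

If $D(g)<\gamma$, then $t$ can be taken arbitrarily close to $D(g)$. If $D(g)=\gamma$, the constant $\gamma$ is a majorant that touches $D$ at $g$. Thus $D$ is an infimum of affine functions on each axis-parallel half-line in $\Omega$, and it is concave there.

Minimality of $\hat\pi$ now gives $\gamma\hat\pi\le D$ on $\Omega$. Since $w\in\mathcal H(e_k)$, we have $D(w-ue_k)\le u$ whenever $w-ue_k\in\Omega$. Hence $\gamma\le\Lambda(\hat\pi)$. □

### A.8 Proof of Theorem 4.5

Let

$$\varphi(g)=\Big(1-\prod_j(mg_j)^+\Big)^+,\qquad\gamma=\frac1m.$$

This function vanishes exactly on $K$ and equals $1$ outside the orthant. Along any direction $a\ge0$, the factors of the product are nonnegative, nondecreasing and convex, so the product is convex. Hence $\varphi$ is concave along $a$ in $\Omega$. After rescaling $t$, the set $\mathcal C(a)$ of Lemma 4.3 is exactly (5).

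Since $a(1)\cdot\mathbf 1\le1$, we have $\prod_j(1-ta_j(1))\ge1-t$ on $[0,1]$. So $h(1)\in\mathcal C_{\mathrm{GM}}(a(1))$. By Lemma 4.3, the set of admissible $\theta$ is nonempty at every period, and it is closed. The algorithm is therefore well defined, and its trades are feasible under every friction.

*Parts 1 and 2.* We have $h(n)\ge a(n)/m$. For $t\in[0,1]$, the AM-GM inequality and (5) give

$$S_n-\frac tmA_n=\frac1m\sum_j\big(mh_j(n)-ta_j(n)\big)p_j(n)\ \ge\ (1-t)^{1/m}M_n.$$

The choices $t=0$, $t=1$ and, when $A_n\ge M_n$, $t=1-(M_n/A_n)^{m/(m-1)}$ give the three bounds.

*Part 3.* If $a\in K$, then for $t\in[0,1]$,

$$\prod_j(ma_j-ta_j)\ge(1-t/m)^m\ge1-t,$$

so $a\in\mathcal C_{\mathrm{GM}}(a)$. An adviser that stays in $K$ must start at $\mathbf 1/m=h(1)$. By induction, $\theta=1$ is admissible at every period, and $h(i)=a(i)$.

*Optimality.* Letting $u\downarrow w_k=1/m$ in (4) gives $\Lambda(\pi)\le1/m$. Together with part 2 and Theorems 3.2 and 4.4, this shows $\rho(\mathrm{GM})=c(\mathrm{GM})=1/m$. By Proposition 4.2 and Theorem 4.4, both ratios keep this value under all proportional costs. □
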